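\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\R{\mathcal{R}}
\def\e{\varepsilon}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}

\begin{document}
\title{Positivity transition in the vicious walk representation\\ of the 1D KPZ surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasamoto's solution of the TASEP started from the sites $0,-2,-4,\ldots$ represents the first $N$ particles at time $t$ as the edge of a vicious walk whose weight takes both signs. We ask how far this weight is from a probability measure. As $N=\rho t\to\infty$ there is a transition at $\rho=1/4$, the boundary between the curved and the flat part of the surface. For $\rho<1/4$ the negative mass tends to zero, and the walkers at the last step have explicit Gaussian global fluctuations. For $\rho>1/4$ the negative mass is exponentially large in $t^2$, with upper and lower rates of order $(\rho-1/4)^4$ near the transition. In this regime the TASEP is also asymptotically singular to the edge of every random interlacing array which is uniform given its last row.
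\end{abstract}

Growing interfaces in one dimension are among the few nonequilibrium systems whose fluctuations can be computed exactly. In the Kardar-Parisi-Zhang (KPZ) class \cite{KPZ} the answer remembers the initial shape. A droplet is described by the Airy$_2$ process \cite{Jo2000,PS}, and a flat surface by the Airy$_1$ process \cite{Sa,BFPS}.

For the droplet there is a probabilistic picture behind the formulas. The surface is the outermost member of a family of non-intersecting random lines \cite{PS}. The other lines can be resampled \cite{CH}, and for the totally asymmetric simple exclusion process (TASEP) with step initial condition they form a random tiling with Gaussian free field fluctuations \cite{BF2014}.

For the flat surface Sasamoto \cite{Sa} found a substitute. He wrote the Green's function of the TASEP, for any initial condition, as a marginal of a vicious walk in which one walker is added at each step. This representation gave the Airy$_1$ process, the crossover between the two Airy processes \cite{BFS} and eventually the KPZ fixed point \cite{MQR}. However, as emphasized in \cite{BFPS}, the weight of the walk takes both signs. Signed measures with the crossover kernel also occur among the symplectic Schur measures \cite{Be}. To our knowledge the size of the negative part has not been studied.

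There are two reasons to study it. If it is negligible, the auxiliary walkers are in effect a random system, with fluctuations of their own. If it is large, one would like to know whether some other choice of weight could do better. Note that the first candidate for a positive model of the flat surface, the GOE Dyson Brownian motion suggested in \cite{Sa}, was rejected numerically in \cite{BFP}.

In this article we answer these questions for the initial condition of \cite{Sa}, which produces a curved surface in the positive ($x>0$) region and a flat one in the negative ($x<0$) region. The weight is asymptotically a probability measure as long as the particles considered stay at a macroscopic distance inside the positive region. Once they extend a macroscopic distance into the negative region its negative mass is exponentially large in $t^2$, and no positive weight of the same type can replace it. The precise statements are (I), (II) and (III) below.

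In the TASEP each particle on $\mathbb Z$ jumps one site to the right at rate one, provided that site is empty. We follow $N$ particles $x_1(t)>\cdots>x_N(t)$ and put $n=N-1$. A configuration of the vicious walk is an integer array $x_j^m$, $1\le j\le m\le N$, with
\begin{equation}\label{inter}
 x_j^{m+1}<x_j^m\le x_{j+1}^{m+1}.
\end{equation}
Its weight is
\begin{equation}\label{weight}
 \det\bigl[F_{-j}(x_k^N-x_{N-j}(0))\bigr],\qquad
 F_{-j}(x)=[w^{x+j}]\,(w-1)^je^{t(w-1)} .
\end{equation}
Here $[w^x]$ extracts a Laurent coefficient at $0$, and in such determinants $0\le j\le n$ and $1\le k\le N$. Under this weight the marginal of the edge $(x_1^1,\ldots,x_1^N)$ is the law of $(x_1(t),\ldots,x_N(t))$; see \cite{Sa} and \cite[Lemma 3.2]{BFPS}.

Let $\P$ be the signed measure (\ref{weight}) for $x_j(0)=-2(j-1)$, and $\Q$ the one for the step initial condition $x_j(0)=-(j-1)$. We write $\|\P\|$ for the sum of the absolute values of the weights. The total mass is one, so the negative mass is $(\|\P\|-1)/2$. Throughout, $N\to\infty$ with
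\[
 t=N/\rho,\qquad r=\sqrt\rho,
\]
and $\rho$ fixed. The $N$th particle is then in the positive region if $\rho<1/4$ and in the negative region if $\rho>1/4$. The letters $c,C$ denote positive constants which may change from line to line.

Only the last row matters for $\|\P\|$. Put $Y_k=x_k^N+n$ and $\Delta(Y)=\prod_{i<k}(Y_k-Y_i)$. By Weyl's dimension formula there are $\Delta(Y)/Z_N$ arrays with this last row, where $Z_N=\prod_{j\le n}j!$. Hence $\|\P\|=\sum_Y|P(Y)|$, summed over $-n\le Y_1<\cdots<Y_N$, with
\begin{equation}\label{P}
 P(Y)=\frac{\Delta(Y)}{Z_N}\det[\Psi_j(Y_k)],\qquad
 \Psi_j(Y)=[w^{Y+n}]\,\zeta(w)^je^{t(w-1)},\qquad \zeta(w)=w(w-1).
\end{equation}
Both signs occur already for $N=2$, where $P(Y)$ has the sign of $Y_1+Y_2+1-t$. Our analysis rests on the symmetry $\zeta(1-w)=\zeta(w)$.

For $\Q$ the function $\Psi_j$ is replaced by $e_j(Y)=[w^Y](w-1)^je^{t(w-1)}$. Let $\varpi(Y)=e^{-t}t^Y/Y!$, with $\varpi=0$ on the negative integers. Let $q_j$ be the Charlier polynomials, orthonormal for $\varpi$, and put $\phi_j=\sqrt\varpi\,q_j$. We use the classical formulas
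\begin{gather}
 e_j=\sqrt{j!/t^j}\;\varpi q_j,\qquad
 \sum_{j\ge0}\sqrt{t^j/j!}\;q_j(Y)z^j=(1+z)^Ye^{-tz},\label{gen}\\
 Yq_j=\sqrt{t(j+1)}\,q_{j+1}+(t+j)q_j+\sqrt{tj}\,q_{j-1}.\label{rec}
\end{gather}
The leading coefficient of $q_j$ is $(j!\,t^j)^{-1/2}$. Thus the last row of $\Q$ has the law $Q(Y)=\det[\phi_j(Y_k)]^2$, the Charlier ensemble \cite{Jo2001}.

\medskip
We begin with the positive region. With $T_k$ the Chebyshev polynomials, define
\[
 \xi_k=\frac2{\sqrt k}\sum_{i=1}^NT_k\Bigl(\frac{Y_i-t-N}{2\sqrt{tN}}\Bigr)-\text{const},\qquad k\ge1,
\]
where the constant is chosen so that $\xi_k$ has mean zero under $\Q$.

\medskip\noindent
(I) {\it Let $0<\rho<1/4$. Then $\|\P\|\to1$. Under the probability measure $|\P|/\|\P\|$, any finite number of the $\xi_k$ converge jointly in law to Gaussian variables with means $\gamma_k$ and covariances $\delta_{kl}-G_{kl}$, where}
\begin{equation}\label{G}
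 \gamma_k=\frac{(-r)^k(2^{k-1}-1)}{\sqrt k},\qquad
 G_{kl}=\frac{\sqrt{kl}}{k+l}\binom{k+l}{k}(-r)^{k+l}.
\end{equation}

This is our first main result. We prove it by showing that $\P$ is close to $\Q$ multiplied by a ratio of Gaussian densities.

The first step is a reflection formula. The numbers $(w-1)^{-1}$ and $(-w)^{-1}$ have sum $1/\zeta$ and product $-1/\zeta$. So for $a\ge1$ the function $(w-1)^{-a}+(-w)^{-a}$ is a monic polynomial of degree $a$ in $1/\zeta$. Multiply it by $\zeta^n$. Row operations which do not change the determinant in (\ref{P}) then replace $\Psi_{n-a}(Y)$ by $e_{n-a}(Y)+(-1)^ae_n(Y+a)$, while $\Psi_n=e_n$. This gives
\begin{equation}\label{refl}
 P(Y)=\det[q_j(Y_k)]\det[\psi_j(Y_k)],
\end{equation}
where $\psi_n=\varpi q_n$ and, for $1\le a\le n$,
\[
 \psi_{n-a}(Y)=(\varpi q_{n-a})(Y)+c_a(-r)^a(\varpi q_n)(Y+a),\qquad
 c_a=\Bigl(\frac{n!}{(n-a)!\,N^a}\Bigr)^{1/2}\le1 .
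\]

Next we dispose of small values of $Y$. The inequality $\log x\le(x-x^{-1})/2$ for $x\ge1$ gives
\[
 \rho\log\frac{1-r}r+r-\frac12\le-\frac{(1-2r)^2}{2(1-r)}<0 .
\]
We may therefore fix $\kappa\in(\rho,1/4)$ with $\kappa\log\frac{1-r}r+r-\frac12<0$. Since $\sqrt{t^j/j!}\,|w-1|^j\le e^{t|w-1|^2/2}$, Cauchy's estimate on $|w|=r$ yields, for all $j$ and $Y$,
\begin{equation}\label{b1}
 |(\varpi q_j)(Y)|\le r^{-Y}e^{t(\rho-1)/2},\qquad
 |\psi_j(Y)|\le2r^{-Y}e^{t(\rho-1)/2}.
\end{equation}
Now fix an integer $b\ge0$ and let $-n\le Y<\kappa t$. As $\kappa<(1-r)^2$, for large $N$ we have $t+j-Y\ge\sqrt{tj}+\sqrt{t(j+1)}$ for all $j\le n+b$. Induction in (\ref{rec}) shows that $(-1)^jq_j(Y)$ is positive and nondecreasing for $j\le n+b$. Moreover, on $|z|=r$ the modulus of $(1+z)^Ye^{-tz}$ is largest at $z=-r$, because the derivative of its logarithm in $\Re z$ is $Y/|1+z|^2-t<0$. Applying Cauchy's estimate to (\ref{gen}) at the index $n+b$, and then Stirling's formula, we get
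\begin{equation}\label{b2}
 |q_j(Y)|\le CN^{1/4}e^{-\rho t/2}(1-r)^Ye^{tr},\qquad j\le n+b .
\end{equation}
By the choice of $\kappa$, the product of (\ref{b1}) and (\ref{b2}) is exponentially small. Thus for $-n\le Y<\kappa t$ and large $N$,
\begin{equation}\label{tail}
 |q_n(Y)\psi_j(Y)|\le e^{-ct}\quad(j\le n),\qquad
 \phi_j(Y)^2\le e^{-ct}\quad(j\le n+b).
\end{equation}

With this $c$, put $\omega=e^{-ct}/q_n^2$ on $[-n,\kappa t)$ and $\omega=\varpi$ on $[\kappa t,\infty)$. In (\ref{refl}) we may replace $q_j$ by $\alpha_j=q_j\sqrt\omega$ and $\psi_j$ by $\beta_j=\psi_j/\sqrt\omega$. Both are bounded by $e^{-ct/2}$ on $[-n,\kappa t)$. Hence, up to errors which are exponentially small in $\ell^2$ uniformly in the index,
\begin{equation}\label{ab}
 \alpha_j=\phi_j,\qquad\beta_n=\phi_n,\qquad
 \beta_{n-a}=\phi_{n-a}+c_a(-\T)^a\phi_n ,
\end{equation}
where
\[
 (\T f)(Y)={\bf 1}_{Y\ge\kappa t}\sqrt{\frac N{Y+1}}\,f(Y+1),\qquad \|\T\|\le\sqrt{\rho/\kappa}<1 .
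\]

The operator $\T$ has a simple limit. The identity $e_j(Y)=e_j(Y+1)+e_{j+1}(Y+1)$ gives
\[
 \T\bigl(\phi_j+\sqrt{(j+1)/t}\;\phi_{j+1}\bigr)=r\,{\bf 1}_{Y\ge\kappa t}\,\phi_j .
\]
Let $\iota$ be the isometry which sends $z^b$ to $\phi_{n+b}$, $b\ge-n$. By (\ref{tail}), $\T\iota((1+rz)f)-r\,\iota f\to0$ for every polynomial $f$. By boundedness this holds for every power series with square summable coefficients. So $\T$ acts in the limit as multiplication by $r/(1+rz)$. Put
\[
 f_0=1,\qquad f_a(z)=z^{-a}+\Bigl(\frac{-r}{1+rz}\Bigr)^a\quad(a\ge1).
\]
Then $\|\beta_{n-a}-\iota f_a\|\to0$ for each $a$. Apart from the error in (\ref{ab}), this norm is at most $(\rho/\kappa)^{a/2}+(r/(1-r))^a$. Therefore $\sum_a\|\beta_{n-a}-\iota f_a\|\to0$, and the product of the numbers $\max(1,\|\beta_{n-a}\|,\|\iota f_a\|)$ stays bounded. By Hadamard's inequality the $\ell^2$ norm of $Y\mapsto\det[v_j(Y_k)]$ is at most $\prod_j\|v_j\|$. Exchanging one row at a time and using the Cauchy-Schwarz inequality, we obtain
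\begin{equation}\label{approx}
 \sum_Y\Bigl|P(Y)-\det[\phi_j(Y_k)]\det[(\iota f_{n-j})(Y_k)]\Bigr|\to0 .
\end{equation}

We now identify the last determinant. Let $\Lambda$ be the Hilbert space in which the Schur functions $s_\lambda$ are orthonormal \cite{Mac}. Define a contraction $J$ on it by $Js_\lambda=\det[\phi_{j+\lambda_{N-j}}(Y_k)]$, with $Js_\lambda=0$ if $\lambda$ has more than $N$ parts. Undoing the row operations above, with $w=1+rz$, gives
\begin{equation}\label{tau}
 \det[z_k^nf_{n-j}(z_k)]=\Delta(z)\,\tau(z),\qquad
 \tau=\prod_{i<k}\frac{1+rz_i+rz_k}{(1+rz_i)(1+rz_k)}=\prod_{i<k}\bigl(1-v(z_i)v(z_k)\bigr),
\end{equation}
where $v(z)=rz/(1+rz)$. The last product is the one in the symplectic Cauchy identity, on which \cite{Be} is based. Expanding $\tau$ in Schur functions shows that the two determinants in (\ref{approx}) are $J1$ and $J\tau$. In terms of the normalized power sums $\eta_k=k^{-1/2}\sum_iz_i^k$, expansion of the logarithm gives
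\begin{equation}\label{taug}
 \tau=\exp\bigl(\langle\gamma,\eta\rangle-\tfrac12\langle\eta,G\eta\rangle\bigr)
\end{equation}
with $\gamma\in\ell^2$ and $G$ as in (\ref{G}).

The second product in (\ref{tau}) shows that $G=M^*M$ with $M_{mk}=\sqrt{k/m}\,[z^k]v^m$. For $u\in\ell^2$ put $f(v)=\sum_mu_mv^m/\sqrt m$. The map $v$ is injective and sends the unit disc into $|v|\le r/(1-r)$, so
\[
 \|M^*u\|^2=\frac1\pi\int_{|z|<1}|(f\circ v)'|^2
 \le\frac1\pi\int_{|v|<r/(1-r)}|f'|^2=\sum_m|u_m|^2\Bigl(\frac r{1-r}\Bigr)^{2m}.
\]
Hence $G\ge0$ is of trace class and $\|G\|<1$. Let $X=(X_1,X_2,\ldots)$ be independent standard Gaussian variables. Diagonalizing $G$, one sees that the Gaussian law with mean $\gamma$ and covariance $1-G$ has a density $W$ with respect to the law of $X$, and that $0\le W\le\det(1-G)^{-1/2}e^{\langle\gamma,X\rangle}$. In particular $W\in L^2$.

The monomials $\prod_k\eta_k^{m_k}/\sqrt{m_k!}$ are an orthonormal basis of $\Lambda$. So the Segal-Bargmann transform $(\B f)(\eta)=\E[f(X)e^{\langle\eta,X\rangle-\|\eta\|^2/2}]$, which sends Hermite polynomials to monomials, is unitary from $L^2$ onto $\Lambda$ \cite{Ja}. It turns multiplication by $X_k$ into $\eta_k+\partial/\partial\eta_k$. Formula (\ref{taug}) says that $\tau=\B W$.

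It remains to relate $X_k$ to $\xi_k$. The mechanism is that of Kerov's central limit theorem \cite{IO} and of \cite{BD}. By (\ref{rec}), multiplication by $2T_k((Y-t-N)/2\sqrt{tN})$ is a band matrix in the basis $\phi_j$, and its $(n+i,n+j)$ entry tends to ${\bf 1}_{|i-j|=k}$ for fixed $i,j$. The sum over the walkers acts on $Js_\lambda$ by applying this matrix to one row at a time. An off-diagonal term vanishes unless it moves an index to an unoccupied one. The centering of $\xi_k$ cancels all but boundedly many diagonal terms. So only entries at a bounded distance from $n$ contribute, and $\xi_kJs_\lambda$ is a combination of a fixed finite set of $Js_\mu$. By the Murnaghan-Nakayama rule, its coefficients converge to those of $(\eta_k+\partial/\partial\eta_k)s_\lambda$. Iterating, we find for every polynomial $\R$ in finitely many variables that
\begin{equation}\label{poly}
 \|\R(\xi)J1-J\B\R\|\to0 .
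\end{equation}
Since $(J1)^2=Q$, formulas (\ref{approx}) and (\ref{poly}) give
\begin{equation}\label{dens}
 \limsup_{N\to\infty}\|\P-\R(\xi)\Q\|\le\|\tau-\B\R\|_\Lambda=\|W-\R\|_{L^2}.
\end{equation}
Take for $\R$ the square of a polynomial close to $\sqrt W$ in $L^4$. Then $\R(\xi)\Q$ is positive and the right side is as small as we wish, so $\|\P\|\to1$. Also, by (\ref{poly}), all moments of $\xi$ under $\Q$ converge to those of $X$. Hence $\int f(\xi)\R(\xi)\,d\Q\to\E[f\R]$ for bounded continuous $f$ of finitely many variables. By (\ref{dens}), $\int f(\xi)\,d\P\to\E[fW]$. This proves (I).

We remark that the covariance has a geometric meaning. With $w=1+re^{i\theta}$ and $w'=1+re^{i\theta'}$, where $\theta\ne\theta'$ lie in $(0,\pi)$, summing the series gives
\[
 \sum_{k,l\ge1}(\delta_{kl}-G_{kl})\frac{\sin k\theta\,\sin l\theta'}{\sqrt{kl}}
 =\frac12\log\left|\frac{\zeta(w)-\overline{\zeta(w')}}{\zeta(w)-\zeta(w')}\right| .
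\]
Up to a constant factor this is the Dirichlet Green's function of the quadrant $\Re w>1/2$, $\Im w>0$. The step initial condition gives that of the whole upper half plane \cite{BF2014}. So the flat substrate acts as a wall at $\Re w=1/2$, and the circle $|w-1|=r$ reaches the wall exactly at $\rho=1/4$.

We also remark that (I) is not a consequence of the Airy$_2$ behavior of the edge. Start from the step initial condition and move only the first particle one site to the right. Under the usual coupling no later position changes by more than one. But $e_n$ is replaced by $e_n+e_{n+1}$, so the weight becomes $(1+r\xi_1)\Q$. Its norm tends to $\E|1+rX_1|>1$.

\medskip
We turn to the negative region. Put
\[
 f_-(\rho)=\liminf_{N\to\infty}t^{-2}\log\|\P\|,\qquad
 f_+(\rho)=\limsup_{N\to\infty}t^{-2}\log\|\P\| .
\]

\noindent
(II) {\it For every $\rho>1/4$ one has $0<f_-(\rho)\le f_+(\rho)<\infty$. There are constants $c,C,\e_0>0$ such that}
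\begin{equation}\label{four}
 c\,\e^4\le f_-(\tfrac14+\e)\le f_+(\tfrac14+\e)\le C\e^4,\qquad0<\e<\e_0 .
\end{equation}

This is our second main result. Its proof starts from the expansion
\begin{equation}\label{taylor}
 \Delta\bigl(\zeta(w_1),\ldots,\zeta(w_N)\bigr)\,e^{t\sum_k(w_k-1)}
 =\sum_{Y_1,\ldots,Y_N\ge-n}\det[\Psi_j(Y_k)]\prod_kw_k^{Y_k+n}.
\end{equation}
Cauchy's estimate on $|w_k|=2$ bounds the determinant by $12^{N^2/2}e^{tN}2^{-\sum(Y_k+n)}$. Also $\Delta(Y)/Z_N=\det\bigl[\binom{Y_k+n}j\bigr]$ and $\binom xj\le2^j(3/2)^x$. Together these give $f_+<\infty$.

Next, $\|\P\|$ is nonincreasing in $t$ for fixed $N$. Indeed, by the Cauchy-Binet formula, $P$ at time $t+s$ is obtained from $P$ at time $t$ by the kernel $\det[\varpi_s(Y'_k-Y_i)]\Delta(Y')/\Delta(Y)$, where $\varpi_s$ is the Poisson weight of mean $s$. This is the stochastic kernel of non-colliding Poisson walks \cite{KOR}. It therefore suffices to prove (\ref{four}). From now on $\rho=1/4+\e$ with $\e$ small. Constants in estimates by powers of $\e$ are absolute. Errors $O(t\log t)$ may depend on $\rho$ but not on the configuration.

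We use logarithmic potential theory, in the way familiar from large deviations for random matrices \cite{BG,ST}. Write $E(\mu)=\iint\log|z-z'|\,d\mu\,d\mu$. Let $\delta$ be a compactly supported signed measure in the plane, of finite energy and total mass zero. Then $-2\pi E(\delta)$ is the Dirichlet integral of its potential. Hence for every compactly supported Lipschitz function $\varphi$,
\begin{equation}\label{dir}
 E(\delta)+\int\varphi\,d\delta\le\frac1{8\pi}\int|\nabla\varphi|^2 .
\end{equation}
Given points $z_1,\ldots,z_N$, let $\hat\mu$ spread a mass $1/t$ uniformly on the circle of radius $t^{-2}$ around each of them. Subharmonicity gives
\begin{equation}\label{smear}
 2\log|\Delta(z)|\le t^2E(\hat\mu)+O(t\log t).
\end{equation}
The potentials $U$ and $U_0$ used below are uniformly H\"older continuous of order $1/2$ at small distances. So this smearing changes their integrals by $O(1/t)$.

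Let $\sigma$ be $1/\pi$ times the area measure on the disc $D=\{|w-1|\le r\}$. It has mass $\rho$. Put $S(y)=y-y\log y$. The potential of $\sigma$ is $h(|w-1|)$, where
\[
 h(R)=\tfrac12\bigl(R^2-S(\rho)\bigr)\quad(R\le r),\qquad h(R)=\rho\log R\quad(R\ge r),
\]
and the first expression is an upper bound for all $R$. Since $\zeta(w)-\zeta(w')=(w-w')(w+w'-1)$, the image measure $\zeta_*\sigma$ has the potential $U(\zeta(w))=h(|w-1|)+h(|w|)$. The reflected term depends on $|w|$ only. Consequently
\begin{equation}\label{UV}
 U(\zeta(w))+\Re(w-1)\le V(|w|),\qquad V(R)=\tfrac12\bigl(R^2-1-S(\rho)\bigr)+h(R),
\end{equation}
with equality on $D$. For $y\ge-\rho$ put $V^*(y)=\inf_{R>0}[V(R)-(y+\rho)\log R]$. For $y>-\rho$ the infimum is attained where $y=\chi(R):=\min(R^2,2R^2-\rho)$, and
\begin{equation}\label{Vs}
 2V^*(y)=\begin{cases}S(y)-1-S(\rho),&y\ge\rho,\\
 2S\bigl(\frac{y+\rho}2\bigr)-1-2S(\rho),&y\le\rho.\end{cases}
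\end{equation}
Put $E_*=E(\zeta_*\sigma)$ and $y_k=(Y_k+n)/t-\rho$. Apply (\ref{smear}) to the points $\zeta(w_k)$, and use $E(\hat\mu-\zeta_*\sigma)\le0$ and (\ref{UV}). The logarithm of the modulus of (\ref{taylor}) is then at most $t\sum_kV(|w_k|)-t^2E_*/2+O(t\log t)$. Cauchy's estimate with optimal radii gives
\begin{equation}\label{def}
 \mathcal D(Y):=t\sum_kV^*(y_k)-\frac{t^2}2E_*-\log\bigl|\det[\Psi_j(Y_k)]\bigr|\ \ge\ -O(t\log t).
\end{equation}
By Stirling's formula,
\begin{equation}\label{logP}
 2\log|P(Y)|=2\log|\Delta(y)|+2t\sum_kV^*(y_k)-t^2E_{**}-2\mathcal D(Y)+O(t\log t),
\end{equation}
where $E_{**}=E_*+\rho^2\log\rho-\frac32\rho^2$. This leads us to the functional
\[
 \F(\mu)=E(\mu)+2\int V^*d\mu-E_{**}
\]
on measures of mass $\rho$ on $[-\rho,\infty)$.

We expand $\F$ around the image $\mu_0$ of $\sigma$ under $w\mapsto|w|^2$. This measure has density $\frac1\pi\arccos\frac{1+y-\rho}{2\sqrt y}$ on $[y_-,y_+]$, where $y_\pm=(1\pm r)^2$. It is the integral over $0<s<\rho$ of the arcsine laws on the intervals $[(1-\sqrt s)^2,(1+\sqrt s)^2]$. The potential of such a law equals $\frac12\log s$ on its interval, and has derivative $\pm((1+y-s)^2-4y)^{-1/2}$ outside. Let $U_0$ be the potential of $\mu_0$. Integration in $s$ gives
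\[
 E(\mu_0)=E(\sigma)=\tfrac12\rho^2\log\rho-\tfrac14\rho^2,\qquad
 2U_0(y)=1-S(y)-S(\rho)\quad\text{on }[y_-,y_+].
\]
It also gives $U_0'=\log w_+$ for $y<y_-$ and $U_0'=\log w_-$ for $y>y_+$, where
\[
 w_\pm=\tfrac12\Bigl(1+y-\rho\pm\sqrt{(y-y_-)(y-y_+)}\Bigr),\qquad w_+w_-=y .
\]
For $0<y\le\rho$ define
\[
 g(y)=2S\Bigl(\frac{y+\rho}2\Bigr)-S(y)-S(\rho),\qquad
 H(y)=\frac12\Bigl(y-\rho-\rho\log\frac y\rho\Bigr),
\]
and put $g=H=0$ for $y\ge\rho$. By (\ref{Vs}), the function
\[
 \Theta=2U_0+2V^*+2S(\rho)
\]
equals $g$ on $[y_-,y_+]$. We have $h(|w|)=\rho\log|w|+H(|w|^2)$ and $\int\log|w|\,d\sigma=0$, so $E_*=E(\sigma)+\int H\,d\mu_0$. Collecting the constants, we find $\F(\mu)=E(\mu-\mu_0)+\int\Theta\,d\mu-\int H\,d\mu_0$.

Both $g$ and $H$ are $(\rho-y)^2/4\rho+O((\rho-y)^3)$ on $[y_-,\rho]$. This interval has length $2r-1=2\e+O(\e^2)$ and $\mu_0$-mass $O(\e^{3/2})$. Therefore
\begin{equation}\label{F}
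 \F(\mu)=E(\mu-\mu_0)+\int\Theta\,d(\mu-\mu_0)+O(\e^{9/2}),
\end{equation}
where the error does not depend on $\mu$.

For the upper bound we need $\Theta$ outside $[y_-,y_+]$. For $y>y_+$ we have $\Theta'=\log(w_-/w_+)$, which is negative and tends to $-\infty$. For $0<y<y_-$ we have $(\Theta-g)'=\log(w_+/w_-)$, so that near $y_-$
\begin{equation}\label{near}
 0\le g(y)-\Theta(y)\le C(y_--y)^{3/2}.
\end{equation}
For $-\rho<y<y_-$ we have $\Theta'=2\log(w_+/R)$ with $R^2=(y+\rho)/2$. Here
\[
 w_+\ge R^2+\tfrac14-\e+\tfrac12\sqrt{y_--y}\ge R-\e+\tfrac12\sqrt{y_--y},
\]
so $\Theta'\ge c\sqrt{y_--y}$ once $y_--y\ge16\e^2$. Together with (\ref{near}) this gives $\Theta\le C\e^2-c\,\e^{3/2}<0$ on $[-\rho,y_--\e]$.

Now put $\varphi(z)=g(y_--\e+|z-y_-+\e|)$ for complex $z$. Then $\varphi=\Theta$ on $[y_-,y_+]$, and $\Theta\le\varphi+\Theta{\bf 1}_{y>y_+}$ on $[-\rho,\infty)$. The gradient of $\varphi$ is $O(\e)$ and is supported in a disc of radius $O(\e)$, so the Dirichlet integral is $O(\e^4)$. Insert (\ref{def}) and (\ref{smear}), the latter for the points $y_k$, into (\ref{logP}). The computation leading to (\ref{F}), followed by (\ref{dir}), gives
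\begin{align*}
 2\log|P(Y)|&\le t^2\Bigl(E(\hat\mu-\mu_0)+\int\varphi\,d(\hat\mu-\mu_0)+C\e^{9/2}\Bigr)
 +t\sum_{y_k>y_+}\Theta(y_k)+O(t\log t)\\
 &\le C\e^4t^2+t\sum_{y_k>y_+}\Theta(y_k)+O(t\log t).
\end{align*}
Summing $|P(Y)|$ over $Y$ costs a factor $O(t)$ per walker. This proves the upper bound in (\ref{four}).

For the lower bound we need configurations for which (\ref{def}) is nearly an equality. Let $\nu$ be a positive measure on $D$ with bounded density and $\zeta_*\nu=\zeta_*\sigma$. Let $\mu$ be its image under $w\mapsto\chi(|w|)$. We claim that
\begin{equation}\label{low}
 2f_-(\rho)\ge\F(\mu).
\end{equation}
To see this, sample $w_1,\ldots,w_N$ independently from $\nu/\rho$. The function $\log|\zeta(w)-\zeta(w')|$ is square integrable. By the law of large numbers we can therefore choose points such that $t^{-1}\sum_k\delta_{w_k}\to\nu$ and $\log|\Delta(\zeta(w))|=t^2E_*/2+o(t^2)$. Since (\ref{UV}) is an equality on $D$, the left side of (\ref{taylor}) has modulus $\exp(t\sum_kV(|w_k|)-t^2E_*/2+o(t^2))$ at these points. Put $I(y,R)=V(R)-(y+\rho)\log R-V^*(y)\ge0$. The triangle inequality in (\ref{taylor}) becomes
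\[
 \sum_{Y_1,\ldots,Y_N}\exp\Bigl(-\mathcal D(Y)-t\sum_kI(y_k,|w_k|)\Bigr)\ge e^{-o(t^2)} .
\]
The function $I(\cdot,R)$ is strictly convex, grows superlinearly and vanishes at $\chi(R)$. So for each $\delta>0$ we have $|y-\chi(R)|\le\delta+C_\delta I(y,R)$, uniformly for $1-r\le R\le1+r$. In particular, the sum of $e^{-tI/2}$ over the position of one walker is $O(t)$. Hence there is a $Y$ with
\[
 \mathcal D(Y)+\frac t2\sum_kI(y_k,|w_k|)\le o(t^2).
\]
By (\ref{def}) both terms are $o(t^2)$. It follows that $t^{-1}\sum_k|y_k-\chi(|w_k|)|\to0$. Thus $t^{-1}\sum_k\delta_{y_k}\to\mu$ and, by the definition of $I$, also $t^{-1}\sum_kV^*(y_k)\to\int V^*d\mu$.

Since $\mathcal D(Y)$ is finite, the $y_k$ are distinct points of a lattice of mesh $1/t$. So $\sum_{i\ne k}\log_+(\delta/|y_i-y_k|)\le2\delta tN$. Truncating the logarithm at $\delta$ and $1/\delta$ and letting $\delta\to0$ gives $\liminf2t^{-2}\log|\Delta(y)|\ge E(\mu)$. Now (\ref{logP}), for this $Y$ arranged in increasing order, proves (\ref{low}).

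Here the condition $\rho>1/4$ enters. The disc $D$ now crosses the wall, so $\zeta$ is two-to-one on the lens $D\cap\{|w|\le r\}$. Inside the lens we may move mass from $w$ to $1-w$ without changing its image under $\zeta$.

First move all the mass of the left half of the lens to the right half $\{\Re w>1/2,\ |w|\le r\}$. Call the resulting measure $\nu_0$, and write its image under $\chi(|w|)$ as $\mu_0+\delta_0$. The signed measure $\delta_0$ is supported in $[\rho-2\e,\rho]$. On this interval $\mu_0+\delta_0$ has density $\frac1\pi\arccos\bigl((2y+2\rho)^{-1/2}\bigr)$. At $y=\rho-s$, both this density and that of $\mu_0$ have the form
\[
 \frac1\pi\arcsin\sqrt{\bigl(4\e-2s+O(\e^2)\bigr)_+}\,.
\]
Their difference is $O\bigl(\e^2(2\e-s+\e^2)^{-1/2}\bigr)$. Identifying measures with their densities, we get
\[
 \|\delta_0\|_\infty=O(\e),\qquad\|\delta_0\|_1=O(\e^{5/2}).
\]
By (\ref{near}), $\Theta=O(\e^2)$ on the same interval, so $\int\Theta\,d\delta_0=O(\e^{9/2})$.

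Then move a small amount of mass back. Put $a=\Re w-\frac12$ and $b=|w-\frac12|^2$, and let
\[
 A=\{w:\ 0.1\e\le a\le0.2\e,\ \ 0.5\e\le b\le0.6\e\}.
\]
This set lies in the right half of the lens, and $\sigma(A)$ is of order $\e^{3/2}$. For $0\le\theta\le1$ take $\nu=\nu_0+\theta(\sigma|_{1-A}-\sigma|_A)$, and write its image as $\mu=\mu_0+\delta_0+\theta\delta_1$. For $w\in A$,
\[
 \chi(|w|)=\rho-2\e+2(b+a),\qquad\chi(|1-w|)=\rho-2\e+2(b-a).
\]
Both points lie in $[y_-,\rho-0.4\e]$, where $\Theta'=\log\frac{2y}{y+\rho}\le-c\,\e$, and they are at least $0.4\e$ apart. Hence $\int\Theta\,d\delta_1\ge c\,\e^{7/2}$. The lens subtends an angle $O(\e^{1/2})$ at the origin, so $\|\delta_1\|_\infty=O(\e^{1/2})$ and $\|\delta_1\|_1=O(\e^{3/2})$.

If $\delta$ has mass zero and lives on an interval of length $2\e$, we may replace $\log|y-y'|$ by $\log(|y-y'|/2\e)$ in its energy. This gives $|E(\delta)|\le4\e\|\delta\|_1\|\delta\|_\infty$. So $|E(\delta_0)|=O(\e^{9/2})$ and $|E(\delta_1)|=O(\e^3)$. Since $-E$ is a positive quadratic form on such measures, (\ref{F}) yields
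\[
 \F(\mu)\ge c\,\theta\e^{7/2}-C\theta^2\e^3-C\e^{9/2}.
\]
With $\theta=c\sqrt\e/2C$ the right side is at least a positive multiple of $\e^4$ for small $\e$. By (\ref{low}), this completes the proof of (II).

\medskip
One might still hope that the signs in the negative region are a defect of the particular determinant (\ref{weight}). Call a probability measure on the arrays (\ref{inter}) {\it Gibbs} if it is uniform conditionally on the last row. Let $d_N\in[0,1]$ be the infimum, over all Gibbs measures, of the total variation distance between the law of the edge $(x_1^1,\ldots,x_1^N)$ and that of $(x_1(t),\ldots,x_N(t))$. The initial condition is again $x_j(0)=-2(j-1)$.

\medskip\noindent
(III) {\it If $0<\rho<1/4$ then $d_N\to0$. If $\rho>1/4$ then $d_N\to1$.}
\medskip

The first statement follows from (I), because $|\P|/\|\P\|$ is Gibbs. For the second we use a resampling argument in the spirit of \cite{CH}, and two known one-point results. Put $m_0=\lceil t/4\rceil$. For the step initial condition, $t^{-1/3}x_{m_0}(t)$ is tight \cite{Jo2000}. For the initial condition $x_j(0)=-2(j-1)$, $j\in\mathbb Z$, the variables $t^{-1/3}(x_m(t)+2m-t/2)$, whose law does not depend on $m$, are tight \cite{BF2008}.

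For our initial condition and $m\ge m_0$ these imply
\begin{equation}\label{line}
 x_m(t)=t/2-2m+O(t^{1/3})\quad\text{in probability}.
\end{equation}
Indeed, adding particles at $2,4,\ldots$ can only slow particle $m$ down, which gives the lower bound. Deleting the first $m-m_0$ particles and packing the others behind the new leader can only advance it, which gives the upper bound.

Fix an integer $K$. Put $L=\lfloor(N-m_0)/2K\rfloor$, which is of order $t$, and $m_i=m_0+2iL$. Let $\mathcal E$ be the event that, for every $1\le i\le K$,
\begin{equation}\label{event}
 3L\le x_1^{m_{i-1}}-x_1^{m_i}\le5L,\qquad
 x_1^{m_{i-1}+L}\ge\tfrac12\bigl(x_1^{m_{i-1}}+x_1^{m_i}\bigr)-t^{2/5}.
\end{equation}
By (\ref{line}), the probability of $\mathcal E$ for the TASEP tends to one.

Under a Gibbs measure, condition on all entries except the $x_1^m$ with $m_{i-1}<m<m_i$ for some $i$. The $K$ blocks become independent. Each is uniform among the strictly decreasing sequences with the given endpoints, subject to the upper bounds $x_1^m\le x_2^{m+1}$. The sequences with given endpoints form a distributive lattice. By the FKG inequality \cite{FKG}, removing the upper bounds can only increase the probability of the second condition in (\ref{event}).

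Without these bounds the block is a bridge of a random walk with geometric steps, and its midpoint is symmetric about the average of the endpoints. When the first condition in (\ref{event}) holds, the local limit theorem bounds all atoms of the midpoint by $CL^{-1/2}$. So each block satisfies (\ref{event}) with conditional probability at most $\frac12+O(t^{-1/10})$. Hence $\mathcal E$ has probability at most $2^{-K}+o(1)$, uniformly over all Gibbs measures. As $K$ is arbitrary, (III) follows.

Two points remain open. We have not shown that $f_-=f_+$, nor that $\e^{-4}f_\pm$ have a limit. At $\rho=1/4$ itself, (\ref{four}) and the monotonicity in $t$ give only $\log\|\P\|=o(t^2)$. It would be interesting to know the behavior of $\|\P\|$ in the crossover window $N=t/4+O(t^{2/3})$ of \cite{BFS}.

In summary, we have measured the negative part of Sasamoto's weight for the half-alternating initial condition, at every fixed ratio $N/t\ne1/4$. In the curved region the vicious walk is asymptotically a true random system, and the substrate appears as a Dirichlet wall in the covariance of its last row. In the flat region the law of the TASEP results from cancellations which are exponentially large in $t^2$, at a rate which sets in with the fourth power of $N/t-1/4$. No Gibbs measure on the same arrays approximates that law.

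\end{document}
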